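\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsthm,amsmath,a4wide}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{Hyp}{Hypothesis}
\newtheorem{lemme}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem*{remi}{Remark}
\newcommand{\one}{\mathbf 1}
\newcommand{\p}{\mathbf P}
\newcommand{\e}{\mathbf E}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\textbf{A short proof of the deviation bounds for fractional martingales, with two corrections}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{0.9\textwidth}
\begin{center}\textbf{Abstract}\end{center}
Saussereau stated three exponential inequalities for the supremum of the fractional martingale $\int_0^s(s-\tau)^\alpha\xi_\tau\,dW_\tau$, $|\alpha|<\frac12$, under an integral or uniform bound on $\xi$. We give a short argument in which the process is written as an average and the supremum is removed by one application of Jensen's inequality. It proves the first inequality exactly as stated. We show that the other two are false as printed. We prove them in corrected form for all the original parameters, and as printed on explicit ranges.
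\medskip
\hrule
\smallskip
{\footnotesize
\textbf{Keywords:} Fractional martingales, exponential inequality, factorization, Jensen's inequality\\
\textbf{AMS Subject classifications:} 60G22, 60E15, 60H05}
\end{minipage}
\end{center}

\section{Introduction}
Let $M_t=\int_0^t\xi_\tau\,dW_\tau$ be a Brownian stochastic integral and let $\alpha\in(-\frac12,\frac12)$. Following Hu, Nualart and Song \cite{hns}, the process $M^{(\alpha)}_t=\int_0^t(t-\tau)^\alpha dM_\tau$ is called a fractional martingale. Each variable $M^{(\alpha)}_t$ is the terminal value of an ordinary martingale, so its tail is easy to bound. That martingale changes with $t$, however, and the difficulty is to control
$$S_t=\sup_{0\le s\le t}|M^{(\alpha)}_s| .$$

Gaussian bounds for the tail of $S_t$, under an integral or uniform bound on $\xi$, form the main theorem of Saussereau \cite{s}. The proof there follows Nualart and Rovira \cite{nr}. It estimates the increments of the kernel in three separate cases, uses a time change to obtain square-exponential moments for the increments of $M^{(\alpha)}$, and applies the Garsia--Rodemich--Rumsey inequality.

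Another classical route to maximal inequalities is the factorization method of Da Prato, Kwapie\'n and Zabczyk \cite{dkz}, which represents a process as a fractional integral of a rougher process $Y$. Peszat \cite{pe} used it to obtain Gaussian tails for stochastic convolutions (see also \cite{k}), and this is the earlier work closest to our argument. On that route one bounds the supremum by the $\mathbf L^n$ norms of $Y$, controls the growth of the moments of $Y$ as $n\to\infty$, and turns the resulting moment bounds into a tail bound; see \cite[Section 4]{nv}. For moment inequalities with singular kernels we refer to \cite{d,pa}.

We keep the representation of \cite{dkz} and replace these three steps by a single use of Jensen's inequality. For $t=1$ and a fractional integral of order $\delta$, it gives the pathwise bound
$$e^{\lambda S_1}\le \delta\,e^{1/\delta-1}\int_0^1e^{\lambda|Y_r|}\,dr,\qquad\lambda>0 .$$
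The expectation of the right-hand side involves only one time $r$ at once, so the exponential supermartingale finishes the proof. No estimate of increments, chaining lemma, time change or Burkholder--Davis--Gundy inequality is needed.

The way we apply Jensen's inequality, after inserting a logarithmic weight, is itself old. It is the usual proof of inequalities of P\'olya--Knopp type (on which see \cite{h}). It is also the elementary half of the Donsker--Varadhan entropy formula, which provides uniform bounds in PAC-Bayesian theory \cite{c}. Our contribution is to observe that it is all one needs after the factorization, and that it is accurate enough to give the explicit constants below.

Two of the three inequalities in \cite[Theorem 1]{s} cannot be proved as printed. Both contain a wrong power of $t$, and one has a constant that is too small when $\alpha$ is very close to $-\frac12$. Theorem \ref{main} is the theorem of \cite{s} with these two points corrected and with no additional hypothesis. Proposition \ref{printed} gives counterexamples to the printed forms and proves them on explicit ranges. All references to \cite{s} are to the arXiv version of April 2012.

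Section \ref{nota} contains the statements. Theorem \ref{main} is proved in Section \ref{proof-main} and Proposition \ref{printed} in Section \ref{proof-printed}.

\section{Notations and main results}\label{nota}
We work on a filtered probability space satisfying the usual conditions, with a Brownian motion $W$ and a progressively measurable process $\xi$. We fix $\alpha\in(-\frac12,\frac12)$, put $\beta=2/(1+2\alpha)$, and make the assumption of \cite{s}.
\begin{Hyp}\label{hyp}
If $\alpha<0$, there is $\beta'>\beta$ such that $\e\int_0^t|\xi_\tau|^{\beta'}d\tau<\infty$ for all $t$. If $\alpha\ge0$, then $\e\int_0^t\xi_\tau^2\,d\tau<\infty$ for all $t$.
\end{Hyp}
As in \cite{hns,s}, the fractional martingale $M^{(\alpha)}$ is by definition a continuous process with $M^{(\alpha)}_s=\int_0^s(s-\tau)^\alpha\xi_\tau\,dW_\tau$ almost surely for each $s$. The horizon $t>0$ is fixed, and $\|\xi\|_p$ is the (random) norm of $\xi$ in $\mathbf L^p(0,t)$. Given $\eps>0$, we write
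$$\kappa=(\pi/2)^{1/2}\eps^{-3/2},\qquad C_t=2+2^{1/2}t^2 .$$

\begin{theo}\label{main}
Suppose that Hypothesis \ref{hyp} holds, and let $t>0$, $\nu_t>0$ and $L\ge1$.
\begin{itemize}
\item[(i)] Let $\alpha<0$ and $\eps=\frac{\beta'-\beta}{2\beta\beta'}$, so that $\kappa^2=4\pi\big(\frac{\beta\beta'}{\beta'-\beta}\big)^3$. Then
\begin{equation}\label{t1}
\p\Big(S_t\ge L\,c_1\,t^{\eps}\,\nu_t^{1/2},\ \|\xi\|_{\beta'}^2\le\nu_t\Big)\le C_t\exp\Big\{-\frac{\kappa^2L^2}{t^{2\eps}}\Big\},
\end{equation}
where
$$c_1=2^{11/2}\pi^{1/2}\Big(\frac{\beta\beta'}{\beta'-\beta}\Big)^{3/2}\Big[\frac{\beta(\beta'-2)}{\beta'-\beta}\Big]^{\frac{\beta'-2}{2\beta}} .$$
\item[(ii)] Let $\alpha>0$ and $\eps\in(0,\alpha)$. Then
\begin{equation}\label{t2}
\p\Big(S_t\ge 2^6L\kappa\,t^{\alpha-\eps}\nu_t^{1/2},\ \|\xi\|_2^2\le\nu_t\Big)\le 2\exp\Big\{-\frac{2^{11}\kappa^2L^2}{t^{2\eps}}\Big\}\le C_t\exp\Big\{-\frac{\kappa^2L^2}{t^{2\eps}}\Big\}.
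\end{equation}
\item[(iii)] Let $\alpha\in(-\frac12,\frac12)$ and $\eps\in(0,\frac12+\alpha)$. If $|\xi|\le c_\infty$ almost surely for a constant $c_\infty>0$, then
\begin{equation}\label{t3}
\p\Big(S_t\ge 2\beta^{1/2}L\kappa\,c_\infty\,t^{1/2+\alpha-\eps}\Big)\le C_t\exp\Big\{-\frac{\kappa^2L^2}{t^{2\eps}}\Big\}.
\end{equation}
In particular, $2\beta^{1/2}$ may be replaced by $2^6$ whenever $\alpha\ge-\frac12+2^{-10}$.
\end{itemize}
\end{theo}

Part (i) is identical to \cite[Theorem 1(i)]{s}, constants included. Under the assumptions of (ii) and (iii), the inequalities printed in \cite{s} are respectively
\begin{align}
\p\Big(S_t\ge 2^6L\kappa\,t^{\alpha-\eps}\nu_t^{1/2},\ \|\xi\|_2^2\le\nu_t\Big)&\le C_t\exp\Big\{-\frac{\kappa^2L^2}{t^{2(\alpha-\eps)}}\Big\},\label{p2}\\
\p\Big(S_t\ge 2^6L\kappa\,c_\infty\,t^{1/2+\alpha-\eps}\Big)&\le C_t\exp\Big\{-\frac{\kappa^2L^2}{t^{1+2\alpha-2\eps}}\Big\}.\label{p3}
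\end{align}
The next result explains why we have changed them.

\begin{prop}\label{printed}
Fix $t>0$.
\begin{itemize}
\item[(a)] Let $0<\eps<\alpha$. Inequality \eqref{p2} holds for all $\xi$ satisfying Hypothesis \ref{hyp}, all $\nu_t>0$ and all $L\ge1$ if and only if $t^{4\eps-2\alpha}\le2^{11}$.
\item[(b)] Let $0<\eps<\frac12+\alpha$. If $\beta\,t^{4\eps-1-2\alpha}\le2^{10}$, then \eqref{p3} holds for all $\xi$ bounded by $c_\infty$ and all $L\ge1$. If $\beta\,t^{4\eps-1-2\alpha}>2^{12}$, it fails for $\xi\equiv c_\infty=1$ and all large $L$.
\end{itemize}
\end{prop}
For instance, \eqref{p3} fails for Brownian motion itself ($\alpha=0$) when $\eps=3/8$ and $t>2^{22}$. At $t=1$, where the power of $t$ plays no role, it fails when $\alpha<-\frac12+2^{-12}$. Thus both corrections are necessary. We make no claim about \eqref{p3} between the two thresholds in (b).

\begin{remi}
The corrected statements contain what the argument of \cite[Section 3]{s} yields. That argument leads to the denominator $t^{2\eps}$ in all three cases. In the third it omits the factor $(1+2\alpha-2\eps)^{-1}$ which comes from integrating $\tau^{2\alpha-2\eps}$. Restoring it changes $2^6$ into $2^6(1+2\alpha-2\eps)^{-1/2}$, which is larger than our constant $2\beta^{1/2}$.
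\end{remi}

\section{Proof of Theorem \ref{main}}\label{proof-main}
We use two textbook facts. First, if $N$ is a continuous local martingale with $N_0=0$, then $\exp(\lambda N-\frac{\lambda^2}2\langle N\rangle)$ is a positive supermartingale for every real $\lambda$ (see \cite[Chapter IV, \S3]{ry}). Hence, if $\langle N\rangle_r\le v$ on an event $A$, and $\lambda,u,v>0$,
\begin{equation}\label{classical}
\e\big[e^{\lambda|N_r|}\one_A\big]\le2e^{\lambda^2v/2},\qquad
\p\Big(\sup_{s\le r}|N_s|\ge u,\ A\Big)\le2e^{-u^2/(2v)} .
\end{equation}

The second is the stochastic Fubini theorem (see \cite{v}). Let $\mu$ be a probability measure on $(0,1)$. Let $\psi(x,\tau,\omega)$ be measurable for the product of the Borel and progressive $\sigma$-fields, with $\int\e\int_0^t\psi^2\,d\tau\,\mu(dx)<\infty$. Then $\int_0^t\psi(x,\tau)\,dW_\tau$ has a version that is jointly measurable in $(x,\omega)$, and the integrals with respect to $\mu$ and $W$ may be exchanged almost surely.

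The whole treatment of the supremum is in the following lemma.

\begin{lemme}\label{key}
Let $\delta\in(0,\frac12]$ satisfy $\alpha\le\delta<\alpha+\frac12$. Put $V_r=\int_0^r(r-\tau)^{2(\alpha-\delta)}\xi_\tau^2\,d\tau$ and suppose that $\sup_{r\le t}\e V_r<\infty$. If $u,v>0$ and $A$ is an event on which $V_r\le v$ for all $r\in[0,t]$, then
$$\p(S_t\ge u,\ A)\le\exp\Big\{\frac1\delta-1-\frac{u^2}{2t^{2\delta}v}\Big\}.$$
\end{lemme}

\begin{proof}
Let $\mu$ be the probability measure $\delta x^{\delta-1}dx$ on $(0,1)$. Let $Y$ be a jointly measurable version of $Y_r=\int_0^r(r-\tau)^{\alpha-\delta}\xi_\tau\,dW_\tau$, $0<r\le t$, and set $Y_r=0$ for $r\le0$. For $0<h\le t$, the substitution $x=hz/t$ gives
$$\int_0^{h/t}(h-tx)^{\alpha-\delta}\mu(dx)=b\,t^{-\delta}h^\alpha,\qquad\text{where } b=\int_0^1(1-z)^{\alpha-\delta}\mu(dz)\in[1,\infty).$$
We take $h=s-\tau$ and integrate against $\xi_\tau\,dW_\tau$ on $(0,s)$. Since $\sup_r\e V_r<\infty$, the stochastic Fubini theorem applies, and for each $s\in[0,t]$ we have almost surely
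\begin{equation}\label{average}
b\,t^{-\delta}M^{(\alpha)}_s=\int_0^1Y_{s-tx}\,\mu(dx).
\end{equation}

Observe that $\int_0^1\ln(x^{1-\delta})\,\mu(dx)=1-1/\delta$ and that $x^{1-\delta}\mu(dx)=\delta\,dx$. For $\lambda>0$, the bound $b\ge1$ and Jensen's inequality therefore give
\begin{align*}
\exp\Big\{\lambda t^{-\delta}|M^{(\alpha)}_s|+1-\frac1\delta\Big\}
&\le\exp\Big\{\int_0^1\big(\lambda|Y_{s-tx}|+\ln(x^{1-\delta})\big)\,\mu(dx)\Big\}\\
&\le\delta\int_0^1e^{\lambda|Y_{s-tx}|}\,dx
=\frac\delta t\int_{s-t}^se^{\lambda|Y_r|}\,dr
\le\frac\delta t\int_0^te^{\lambda|Y_r|}\,dr .
\end{align*}
The last step holds because the integrand equals $1$ on $[s-t,0]$ and is at least $1$ on $[s,t]$.

The final bound does not depend on $s$. Almost surely it holds for all rational $s\in[0,t]$, so by continuity we may replace $|M^{(\alpha)}_s|$ by $S_t$. For fixed $r$, the variable $Y_r$ is the terminal value of a continuous martingale whose total quadratic variation is $V_r$. By Markov's inequality and the first bound in \eqref{classical},
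$$\exp\Big\{\lambda t^{-\delta}u+1-\frac1\delta\Big\}\,\p(S_t\ge u,\ A)\le\frac\delta t\int_0^t\e\big[e^{\lambda|Y_r|}\one_A\big]\,dr\le2\delta\,e^{\lambda^2v/2}.$$
Since $2\delta\le1$, the choice $\lambda=ut^{-\delta}/v$ proves the lemma.
\end{proof}

It remains to choose $\delta$ and to read off the constants.

\subsubsection*{Cases (i) and (iii)}
Put $p=\beta'$ in case (i). In case (iii) put $p=\infty$ and $\nu_t=c_\infty^2$. Let
$$H=\frac1\beta-\frac1p\in(0,1),\qquad\rho=1-\frac2p\in(0,1],\qquad\sigma=(\rho/H)^{\rho/2},\qquad\delta=\frac H2 .$$
We have $0<\delta<\min(\frac12,\alpha+\frac12)$. Also $\delta\ge\alpha$, because $\alpha<0$ in case (i) and $\delta=\frac14+\frac\alpha2$ in case (iii). Since $2(\alpha-\delta)=H-\rho$, H\"older's inequality with exponents $1/\rho$ and $p/2$ gives
$$V_r\le\Big(\int_0^t\tau^{H/\rho-1}d\tau\Big)^{\rho}\|\xi\|_p^2=\sigma^2t^H\|\xi\|_p^2,\qquad0\le r\le t .$$
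The right-hand side has finite expectation. Lemma \ref{key}, with $v=\sigma^2t^H\nu_t$, then shows that for every $y>0$
\begin{equation}\label{scalefree}
\p\Big(S_t\ge2\sigma y\,t^H\nu_t^{1/2},\ \|\xi\|_p^2\le\nu_t\Big)\le\exp\Big\{\frac2H-1-2y^2\Big\}.
\end{equation}

Take $y=\kappa Lt^{-\eta}$ with $\eta\in(0,H)$. In both cases $\eps<H<1$, so $\kappa L\ge1/H$. Moreover $t^\eta\le C_t^{\eta/2}\le C_t^{H/2}$. Using $e^{-z}\ge1-z$, we find
$$y\ge\frac1H\,C_t^{-H/2}\ge\frac1H-\frac12\ln C_t,\qquad\text{whence}\qquad\frac2H-1\le2y-1+\ln C_t\le y^2+\ln C_t .$$
Thus \eqref{scalefree} implies
\begin{equation}\label{general}
\p\Big(S_t\ge2\sigma L\kappa\,t^{H-\eta}\nu_t^{1/2},\ \|\xi\|_p^2\le\nu_t\Big)\le C_t\exp\Big\{-\frac{\kappa^2L^2}{t^{2\eta}}\Big\}.
\end{equation}

We choose $\eta=\eps$. In case (iii), $H=\frac12+\alpha$ and $\sigma=\beta^{1/2}$, so \eqref{general} is \eqref{t3}. In case (i), $H=2\eps$, and $R:=\rho/H=\beta(\beta'-2)/(\beta'-\beta)$ exceeds $1$ because $\beta'>\beta>2$. Therefore
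$$2\sigma\kappa=2\kappa R^{\frac{\beta'-2}{2\beta'}}\le2^{9/2}\kappa R^{\frac{\beta'-2}{2\beta}}=c_1,$$
and \eqref{general} implies \eqref{t1}.

\subsubsection*{Case (ii)}
Take $\delta=\alpha$ in \eqref{average}, which Hypothesis \ref{hyp} allows. Then $b=1$ and $Y=M$ on $[0,t]$, so $S_t\le t^\alpha\sup_{s\le t}|M_s|$ almost surely. The second bound in \eqref{classical}, with $u=2^6L\kappa\,t^{-\eps}\nu_t^{1/2}$ and $v=\nu_t$, gives \eqref{t2}. This completes the proof of Theorem \ref{main}.\qed

\begin{remi}
For $\delta=\alpha>0$, identity \eqref{average} is an integration by parts. It appears in \cite{hns} and, for a different purpose, in \cite[Section 4]{s}. The same device is used in \cite{bko} to prove $\mathbf L^p$ maximal inequalities.
\end{remi}

\section{Proof of Proposition \ref{printed}}\label{proof-printed}
We begin with the positive statements. If $t^{4\eps-2\alpha}\le2^{11}$, then $2^{11}t^{-2\eps}\ge t^{-2(\alpha-\eps)}$, so the first bound in \eqref{t2} implies \eqref{p2}. For (b), apply \eqref{general} with $p=\infty$, $\nu_t=c_\infty^2$ and $\eta=\frac12+\alpha-\eps$. Its right-hand side is that of \eqref{p3}. Its threshold is $2\beta^{1/2}L\kappa\,c_\infty t^\eps$, which is at most the threshold in \eqref{p3} when $\beta\,t^{4\eps-1-2\alpha}\le2^{10}$.

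For the negative statements we take $\xi$ deterministic, so that $M^{(\alpha)}_t$ is a centred Gaussian variable. If its variance is $w>0$, then $S_t\ge|M^{(\alpha)}_t|$ gives, for every $a>0$,
\begin{equation}\label{lower}
\liminf_{L\to\infty}L^{-2}\ln\p(S_t\ge aL)\ge-\frac{a^2}{2w}.
\end{equation}

In (a), let $\xi=\one_{[0,h]}$ and $\nu_t=h$, with $0<h<t$. Then $\|\xi\|_2^2=\nu_t$ and $w\ge h(t-h)^{2\alpha}$. If \eqref{p2} holds for all $L\ge1$, then \eqref{lower} forces
$$t^{-2(\alpha-\eps)}\le2^{11}\,t^{2(\alpha-\eps)}(t-h)^{-2\alpha}.$$
Letting $h\to0$, we obtain $t^{4\eps-2\alpha}\le2^{11}$.

In (b), let $\xi\equiv1$, so that $w=\beta t^{1+2\alpha}/2$. If \eqref{p3} holds for arbitrarily large $L$, then \eqref{lower} forces
$$t^{-(1+2\alpha-2\eps)}\le2^{12}\beta^{-1}t^{-2\eps},$$
that is, $\beta\,t^{4\eps-1-2\alpha}\le2^{12}$.\qed

\end{document}
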